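# How Much Can Be Borrowed? Minimax Rates for Mendelian Randomization with Auxiliary Outcome Traits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instrument borrowing aims to improve Mendelian randomization (MR) for a primary outcome by using auxiliary outcomes that have largely the same invalid instruments. We ask how the best attainable precision depends on this overlap. We study $K$ instruments whose pleiotropic effects may be comparable to their standard errors, so that one outcome alone permits only the rate $(\log K)^{-1/2}$. For any number of auxiliary traits and any pattern of overlap, we show that the minimax rate is determined by a single distance between invalidity patterns. For two traits with equal fractions of invalid instruments, partial overlap changes only the constant, which we find exactly. Complete overlap gives the rate $(\log K)^{-1/4}\exp(-\delta\sqrt{\log K})$, again with an exact constant, where $\delta$ bounds the nonzero auxiliary pleiotropic effects from below. Zero overlap gives the parametric rate $K^{-1/2}$. Thus, in the minimax sense, the best auxiliary trait shares none of its invalid instruments with the primary trait. For this case we give a simple asymptotically normal estimator that allows weak instruments and sample overlap and needs no majority or plurality rule.

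**Key Words:** Coheterogeneity; Instrument borrowing; Invalid instruments; Mean-shift contamination; Mendelian randomization; Minimax rates.

## 1 Introduction

Mendelian randomization (MR) studies now use hundreds of genetic instruments, many of which affect the outcome through pathways that bypass the exposure. Median-based, mode-based and outlier-removal methods protect against such instruments when enough of the others are valid (Bowden et al., 2016; Hartwig et al., 2017; Verbanck et al., 2018). The hardest instruments to handle are those whose pleiotropic effects are too small to be detected individually. Inference that tolerates errors in selecting instruments has been developed by Guo (2023) and Burman et al. (2026), among others.

With many such instruments, the ratio estimates follow the Gaussian mean-shift contamination model of large-scale inference (Cai and Jin, 2010). Kotekal and Gao (2025) showed that when a fixed minority of $K$ observations is shifted, the minimax error is of order $(\log K)^{-1/2}$. The rate remains logarithmic for one-sided shifts (Carpentier et al., 2021) and for unrestricted multivariate shifts (Diakonikolas et al., 2026). Wang, Chai and Gao (2026) give the corresponding theory for adaptive confidence intervals. In the worst case, therefore, additional instruments contribute very little.

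Additional outcomes are another source of information (Zuber et al., 2023). Chattopadhyay and Chatterjee (2026) proposed instrument borrowing (IB), in which the primary trait is analyzed jointly with an auxiliary trait whose invalid instruments overlap with its own. They measure the overlap by an index $D_{\mathrm{ov}}$ and select the auxiliary trait by its coheterogeneity $\rho_{CH}$, a correlation between pleiotropic effects. Their simulations show gains that increase over $D_{\mathrm{ov}}\in\{0.5,0.75,1\}$. To our knowledge, it has not been asked how much any method can gain at a given overlap, or which overlap is best.

In this article, we first determine the minimax rate for every overlap structure among any fixed number of traits. There are three regimes, and we obtain exact constants in the slowest regime and under complete overlap. Sharing invalid instruments can improve on the logarithmic rate, but identical invalid sets never give a polynomial rate, whereas disjoint sets give the parametric one. We then propose an estimator for nearly disjoint sets that applies directly to summary statistics. Finally, we show by examples that coheterogeneity, and indeed any screening of auxiliary traits one at a time, can miss the most useful traits.

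## 2 Methods

### 2.1 Background Setup and Notations

Let $Y_1$ be the primary outcome and $Y_l$, $l\in\mathcal L=\{2,\dots,d\}$, the auxiliary outcomes. The case $d=1$ corresponds to no borrowing. Let $Z_k\in\mathbb R^d$ collect the Wald ratios of instrument $k$, in units of their standard errors. We assume
$$
Z_k=\theta+\alpha_k+\epsilon_k,\qquad \alpha_k\sim G,\quad \epsilon_k\sim\mathcal N(0,I_d),\qquad k=1,\dots,K, \tag{1}
$$
with all $\alpha_k$ and $\epsilon_k$ independent. The causal effects $\theta=(\theta_1,\dots,\theta_d)$ and the pleiotropy distribution $G$ are unknown. Model (1) describes instruments of equal, known strength and non-overlapping samples. Section 2.3 removes these restrictions for our proposed estimator.

Call $\mathcal S(\alpha)=\{l\in\mathcal L:\alpha_l\ne0\}$ the *pattern* of an instrument. For $A\subseteq\mathcal L$, let
$$
v_A=G\{\alpha_1=0,\ \mathcal S(\alpha)=A\},\qquad u_A=G\{\alpha_1\neq0,\ \mathcal S(\alpha)=A\}.
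$$
These proportions describe the overlap structure. We fix them, and assume that the invalid fraction $\bar\pi_l=G\{\alpha_l\neq0\}$ is below $1/2$ for each trait. We also fix $\delta_1\ge0$ and $\delta_2,\dots,\delta_d>0$. Let $\mathcal G$ be the class of all $G$ with the given proportions under which
$$
\alpha_l\neq0\ \Longrightarrow\ |\alpha_l|\ge\delta_l,\qquad l=1,\dots,d.
$$
The main case is $\delta_1=0$, which leaves the primary pleiotropy unrestricted. Some separation is necessary for the auxiliary traits, because arbitrarily small effects carry no information. Since the $\delta_l$ do not grow with $K$, they do not allow individual instruments to be classified consistently.

For fixed $\gamma\in(0,1/2)$, define the minimax error
$$
R_K=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{\theta\in\mathbb R^d,\,G\in\mathcal G}P(|\hat\theta_1-\theta_1|>r)\le\gamma\Big\}.
$$
We write $a_K\asymp b_K$ if $a_K/b_K$ is bounded away from zero and infinity, and $a_K\sim b_K$ if it tends to one.

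### 2.2 A Measure of What Can Be Borrowed

Define the *borrowing distance* and the smallest within-pattern odds of invalidity by
$$
\Delta=\max_{A:\,v_A>0}\ \min_{B\supseteq A:\,u_B>0}\Big(\delta_1^2+\sum_{l\in B\setminus A}\delta_l^2\Big)^{1/2},
\qquad
\omega=\min_{A:\,v_A>0}\frac{u_A}{v_A},
$$
where an empty minimum equals $\infty$. Thus $\Delta=\infty$ when there is a set $A$ of auxiliary traits such that instruments invalid for all of $A$ exist and are always valid for $Y_1$. At the other extreme, $\Delta=0$ exactly when $\delta_1=0$ and $\omega>0$. The following theorem is proved in Appendices A.1 and A.2.

**Theorem 1 (Minimax error).** *In the setting of Section 2.1, the following hold as $K\to\infty$.*

(i) **Parametric regime.** *If $\Delta=\infty$, then $R_K\asymp K^{-1/2}$.*

(ii) **Intermediate regime.** *If $0<\Delta<\infty$, then*
$$
R_K\asymp\lambda_K\exp\big(-\Delta\sqrt{\log K}\big),
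$$
*where $\lambda_K=(\log K)^{-1/4}$ if $\delta_1=0$ and $\lambda_K=1$ if $\delta_1>0$.*

(iii) **Logarithmic regime.** *If $\Delta=0$, then*
$$
R_K\sim\frac{\arcsin\omega}{\sqrt{\log K}}.
$$

(iv) **Complete overlap.** *Suppose $d\ge2$, $\delta_1=0$, $u_{\mathcal L}=\bar\pi>0$ and $v_\emptyset=1-\bar\pi$. Then $\Delta^2=\sum_{l\in\mathcal L}\delta_l^2$ and*
$$
R_K\sim\frac{4\bar\pi}{1-\bar\pi}\Big(\frac{\Delta}{e}\Big)^{1/2}\frac{\exp(-\Delta\sqrt{\log K})}{(\log K)^{1/4}}.
$$

*Remark 1 (Why only supersets matter).* Gaussian smoothing makes the expectation of a bounded statistic an analytic function of $\alpha$. Such a function can vanish on $\{\alpha_l=0\}$, so patterns that do not contain $A$ can be removed exactly. It cannot vanish on $\{|\alpha_l|\ge\delta_l\}$ without vanishing everywhere, so patterns that strictly contain $A$ can only be damped. It is therefore much easier to isolate the instruments that are invalid for an auxiliary trait than those that are valid for it.

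*Remark 2 (When nothing is gained).* For $d=1$, part (iii) gives $\omega=\bar\pi_1/(1-\bar\pi_1)$, which supplies the constant in the fixed-fraction rate of Kotekal and Gao (2025). In general $\omega\le\sum_Au_A/\sum_Av_A=\bar\pi_1/(1-\bar\pi_1)$. Hence, for $\delta_1=0$ and $\bar\pi_1>0$, borrowing gives no first-order gain if and only if invalidity for $Y_1$ is independent of the auxiliary pattern.

For two traits, the population overlap index is $D_{\mathrm{ov}}=G\{\alpha_1\alpha_2\ne0\}/G\{\alpha\neq0\}$.

**Corollary 1.** *Let $d=2$, $\delta_1=0$ and $\bar\pi_1=\bar\pi_2=\bar\pi\in(0,1/2)$. If $D_{\mathrm{ov}}=0$, then $R_K\asymp K^{-1/2}$. If $D_{\mathrm{ov}}=1$, then Theorem 1(iv) holds with $\Delta=\delta_2$. Otherwise,*
$$
R_K\sim\frac1{\sqrt{\log K}}\arcsin\min\Big\{\frac{2D_{\mathrm{ov}}}{1-D_{\mathrm{ov}}},\ \frac{\bar\pi(1-D_{\mathrm{ov}})}{1+D_{\mathrm{ov}}-2\bar\pi}\Big\}. \tag{2}
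$$

This follows on substituting $u_{\{2\}}=2\bar\pi D_{\mathrm{ov}}/(1+D_{\mathrm{ov}})$ and $u_\emptyset=v_{\{2\}}=\bar\pi-u_{\{2\}}$. The constant in (2) increases up to $D_{\mathrm{ov}}=\bar\pi/(2-\bar\pi)$, the point of independence, and then decreases.

### 2.3 An IB Estimator for Nearly Disjoint Invalid Sets

We now take $d=2$ and work with the summary statistics themselves. Let $\hat{\mathbf b}_k=(\hat\beta_{X,k},\hat\beta_{Y_1,k},\hat\beta_{Y_2,k})^\top$ be the estimated associations of instrument $k$ with the exposure and the two outcomes. It has mean $\mathbf b_k$ and known covariance $\Omega_k$, which need not be diagonal. The direct effects $a_{l,k}=\beta_{Y_l,k}-\theta_l\beta_{X,k}$ are nonrandom. Let $M$ be the number of instruments with $a_{1,k}a_{2,k}\neq0$.

For a candidate value $t=(t_1,t_2)$, put $r_l=\hat\beta_{Y_l,k}-t_l\hat\beta_{X,k}$ and $s_{lm}=\operatorname{Cov}(r_l,r_m)$, a known function of $t$ and $\Omega_k$. Define
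$$
q_k(t)=(r_1^2-s_{11})(r_2^2-s_{22})-4s_{12}r_1r_2+2s_{12}^2,\qquad \hat Q(t)=\frac1K\sum_{k=1}^Kq_k(t).
$$
Under normality, $\mathbb E\,q_k(t)=(\mathbb Er_1)^2(\mathbb Er_2)^2$. This vanishes at $t=\theta$ for every instrument that is valid for at least one trait. Let $\hat\theta$ minimize $\hat Q$ over a compact rectangle with $\theta$ in its interior.

The construction is related to adjusted least squares for fitting two lines (Shklyar, 2016). It is also related to the moment conditions of Sun et al. (2023), who take products across instruments where we take them across outcomes.

**Theorem 2 (Consistency and asymptotic normality).** *Under conditions (D1)–(D2) in Appendix A.3, the following hold as $K\to\infty$.*

(i) **Rate.** *$|\hat\theta-\theta|=O_p(K^{-1/2}+M/K)$.*

(ii) **Asymptotic normality.** *If $M=o(\sqrt K)$, then $(\hat\theta_1-\theta_1)/\hat s\to_d\mathcal N(0,1)$, where $\partial_1=\partial/\partial t_1$ and*
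$$
\hat s=\frac{\big[\sum_k\{\partial_1q_k(\hat\theta)\}^2\big]^{1/2}}{\sum_k\partial_1^2q_k(\hat\theta)}.
$$

(iii) **Diagnostic.** *For arbitrary $M$, $|\hat\theta-\theta|^2\le C\hat Q(\hat\theta)+O_p(K^{-1/2})$ for a constant $C$. If $M=O(\sqrt K)$, then $\hat Q(\hat\theta)=O_p(K^{-1/2})$.*

*Remark 3.* The conditions require positive fractions of instruments that are valid for both traits, for $Y_1$ only, and for $Y_2$ only. They involve no majority or plurality rule, and direct effects may depend arbitrarily on instrument strength. Part (iii) offers protection when the overlap is unknown. A minimized criterion of order $K^{-1/2}$ implies an error of order at most $K^{-1/4}$, whatever the value of $M$.

## 3 Examples

We take $\delta_1=0$ throughout this section. Table 1 evaluates (2) for $\bar\pi=0.3$. To the right of the independence point, the gain increases with overlap, in agreement with the simulations of Chattopadhyay and Chatterjee (2026). To the left, the direction is reversed.

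*Table 1. Limit of $R_K$ with an auxiliary trait divided by $R_K$ without one.*

| $D_{\mathrm{ov}}$ | 0 | 0.05 | 3/17 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| Ratio | 0 | 0.24 | 1 | 0.38 | 0.15 | 0 |

Coheterogeneity does not distinguish the regimes. Suppose that $D_{\mathrm{ov}}=0$, second moments exist and the auxiliary pleiotropy is balanced. Then $\operatorname{Cov}(\alpha_1,\alpha_2)=-\mathbb E\alpha_1\mathbb E\alpha_2=0$. A trait that gives the parametric rate can thus have $\rho_{CH}=0$, exactly like an independent trait. Conversely, the distributions used for the lower bound in Theorem 1(iv) have $\alpha_1$ proportional to $\alpha_2$, so that bound persists under perfect coheterogeneity.

Screening traits one at a time can also fail. Take $d=3$. Let an instrument be invalid for no trait with probability $7/16$, for exactly one given trait with probability $1/8$, and for exactly one given pair with probability $1/16$. The invalidity indicators are pairwise independent, so by Remark 2 neither auxiliary trait gives any first-order gain alone. However, $v_{\{2,3\}}>0=u_{\{2,3\}}$, so together they give the rate $K^{-1/2}$.

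In contrast, $m$ auxiliary traits with the same invalid set as $Y_1$ and a common separation $\delta$ give $\Delta=\delta\sqrt m$. No fixed number of them yields a polynomial rate.

## 4 Discussion

In summary, the worst-case value of auxiliary outcomes is governed by the distance $\Delta$ and, when $\Delta=0$, by the odds $\omega$. The results support borrowing from traits with highly overlapping invalid instruments and give the limit of what this can achieve. They also identify a more informative kind of auxiliary trait, namely one whose pleiotropy arises through different variants. The criterion $\hat Q(\hat\theta)$ could be reported together with coheterogeneity to look for such traits.

The analysis has limitations. Theorem 1 concerns the idealized model (1) with a known overlap structure and known separations. Its logarithmic terms converge slowly, so the asymptotic ordering need not hold at a given $K$. The parametric rate needs essentially disjoint invalid sets, which may be uncommon for highly polygenic traits. Theorem 2 presumes that instruments were selected in an independent sample, and we have not studied its finite-sample performance. Exact constants in Theorem 1(i), and in (ii) beyond the case (iv), remain open.

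## Appendix A: Regularity conditions and proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $K$ and may change between occurrences. In A.1, all probability statements are uniform in $(\theta,G)$.

### A.1 Proof of Theorem 1: upper bounds

Let $T^2=\log K-C_0\log\log K$ with $C_0$ large, so that $T=\sqrt{\log K}+o(1)$. For an entire function $F$ on $\mathbb C^d$, let $F^\sharp(z)=\mathbb E\,F(z+iY)$ with $Y\sim\mathcal N(0,I_d)$. This is the unbiasing device of Stefanski (1989). Put
$$
\Psi(F)=\mathbb E\,F(\theta+\alpha),\qquad \hat\Psi(F)=K^{-1}\sum_kF^\sharp(Z_k).
$$
Consider a family $\{F_w\}$ indexed by a box of fixed size and dimension. Call it *admissible* if $F_w$ and $\nabla_wF_w$ are bounded at $x+iy$ by $T^C\exp\{T(|y|^2+C)^{1/2}\}$.

**Lemma 1.** *For an admissible family and $C_0$ large enough, $\mathbb E\sup_w|\hat\Psi(F_w)-\Psi(F_w)|=o(1/T)$. If $F_w$ and $\nabla_w F_w$ are bounded by $Ce^{C|y|}$, the expectation is $O(K^{-1/2})$.*

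*Proof.* The coordinates of $\epsilon+iY$ are independent and rotation invariant in $\mathbb C$. Hence $\mathbb EF^\sharp(Z_k)=\Psi(F)$ by the mean value property.

With $r=(|y|^2+C)^{1/2}$ we have $Tr-|y|^2/2=\{T^2+C-(r-T)^2\}/2$. Thus $F_w^\sharp$ and its gradient in $w$ are bounded on $\mathbb R^d$ by $B=T^{C}e^{T^2/2}$. In the second case they are bounded by a constant $B$. For a class that is bounded by $B$ and $B$-Lipschitz in a bounded Euclidean parameter, the expected maximal deviation of the sample mean is at most $CBK^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). ∎

For the families below, the gradient bound follows from the bound on $F_w$ by Cauchy's estimate on discs of radius $1/T$. We will also use
$$
\big|\operatorname{Im}(w_1^2+\dots+w_m^2)^{1/2}\big|\le|\operatorname{Im}w|,\qquad w\in\mathbb C^m, \tag{3}
$$
which follows from $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$.

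*Step 1. Pilot estimator.* Fix $\vartheta<\pi/2$ larger than every $\arcsin\{\bar\pi_l/(1-\bar\pi_l)\}$, and $q>1$ with $(q+1)\vartheta<\pi$. We have $\Psi(e^{isx_l})=e^{is\theta_l}(1-\bar\pi_l+\bar\pi_lz)$ with $|z|\le1$. By Lemma 1 and a union bound, with probability tending to one, $\arg\hat\Psi(e^{isx_l})$ is within $\vartheta$ of $s\theta_l$ modulo $2\pi$ at any $O(\log T)$ given frequencies $s\in(0,T]$. The sample median of coordinate $l$ is within a constant $C_1$ of $\theta_l$, also with probability tending to one.

Use frequencies $s_j=q^js_0$ that begin with $s_0\in(\vartheta/C_1,q\vartheta/C_1]$ and end at $T$. Start from the median, and at stage $j$ move to the nearest $t$ with $s_jt\equiv\arg\hat\Psi(e^{is_jx_l})$ modulo $2\pi$. One such $t$ lies within $\vartheta/s_j$ of $\theta_l$. By induction it lies within $(q+1)\vartheta/s_j<\pi/s_j$ of the current value, so it is the one chosen.

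This gives $\tilde\theta$ with $\|\tilde\theta-\theta\|_\infty\le\vartheta/T$, and we work on this event. The box $\mathcal B=\{t:\|t-\tilde\theta\|_\infty\le2/T\}$ contains $\theta$, and its points satisfy $\|t-\theta\|_\infty\le4/T$.

*Step 2. Part (iii).* Let $A$ attain $\omega$. Put $W(x)=\sin(\sqrt Tx)/(\sqrt Tx)$, $s^2=T^2-dT$ and
$$
F_t(x)=e^{is(x_1-t_1)}\prod_{l\in A}\{1-W(x_l-t_l)\}\prod_{l\in\mathcal L\setminus A}W(x_l-t_l).
$$
This family is admissible by the Cauchy–Schwarz inequality. At $x=\theta+\alpha$, the two products together equal $\mathbf 1\{\mathcal S(\alpha)=A\}+o(1)$, uniformly in $\alpha$ and $t\in\mathcal B$. Hence
$$
\hat\Psi(F_{\tilde\theta})=e^{is(\theta_1-\tilde\theta_1)}\{v_A+u_Az+o_p(1)\},\qquad |z|\le1.
$$
Since $s|\theta_1-\tilde\theta_1|\le\vartheta$ and $\omega<1$, the principal argument does not wrap around. The estimator $\tilde\theta_1+s^{-1}\operatorname{Arg}\hat\Psi(F_{\tilde\theta})$ therefore has error at most $\{\arcsin\omega+o_p(1)\}/s$.

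*Step 3. Parts (i) and (ii).* The sine integral $\operatorname{Si}(x)=\int_0^x(\sin y)/y\,dy$ has the sign of $x$ on $\mathbb R$. It satisfies $|\operatorname{Si}(x)|\ge c\min(|x|,1)$ there, and $|\operatorname{Si}(x+iy)|\le2e^{|y|}$. Let $A$ attain $\Delta$, and put
$$
F_{t,t'}(x)=\operatorname{Si}\{s(x_1-t_1)\}\,V_t(x)\prod_{l\in A}\operatorname{Si}(x_l-t_l)\operatorname{Si}(x_l-t_l').
$$
In case (i), take $s=1$ and $V_t=1$. In case (ii), take a radial version of the window of van der Maas (1954),
$$
V_t(x)=\cos\Big[(T-2)\Big\{\sum_{l\in J}(x_l-t_l)^2-\big(\Delta-4\sqrt d/T\big)^2\Big\}^{1/2}\Big].
$$
Here $s=\sqrt T$ and $J=\mathcal L\setminus A$ if $\delta_1=0$, while $s=1$ and $J=\{1\}\cup(\mathcal L\setminus A)$ if $\delta_1>0$. The family is admissible by (3) and the Cauchy–Schwarz inequality. Let $\hat t$ minimize $\max_{t'\in\mathcal B}|\hat\Psi(F_{t,t'})|$ over $t\in\mathcal B$.

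If $t=\theta$ or $t'=\theta$, only instruments with $\mathcal S(\alpha)\supseteq A$ contribute to $\Psi(F_{t,t'})$. Consider those among them with $\alpha_1\neq0$. In case (i) there are none. In case (ii) they satisfy $\sum_{l\in J}\alpha_l^2\ge\Delta^2$, so $|V_t|\le1$ and they contribute $O(1)$. Instruments with $\alpha_1=0$ contribute nothing at $t=\theta$. At $t'=\theta$ they contribute $\operatorname{Si}\{s(\theta_1-t_1)\}\,m(t)$, where
$$
m(t)=\mathbb E\Big[V_t(\theta+\alpha)\prod_{l\in A}\operatorname{Si}(\alpha_l+\theta_l-t_l)\operatorname{Si}(\alpha_l);\ \alpha_1=0,\ \mathcal S(\alpha)\supseteq A\Big].
$$
The product over $A$ lies in $[c,C]$, so $m(t)\ge c$ in case (i). In case (ii), $V_t\ge-1$ on $\mathbb R^d$, and $V_t\ge ce^{\Delta T}$ when $\alpha_1=0$ and $\mathcal S(\alpha)=A$. Hence $m(t)\ge ce^{\Delta T}$ for large $K$.

By the definition of $\hat t$,
$$
|\Psi(F_{\hat t,\theta})|\le\max_{t'\in\mathcal B}|\Psi(F_{\theta,t'})|+2\sup_{t,t'\in\mathcal B}|\hat\Psi(F_{t,t'})-\Psi(F_{t,t'})|.
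$$
Lemma 1 now gives $|\hat t_1-\theta_1|=O_p(K^{-1/2})$ in case (i). In case (ii) it gives $|\hat t_1-\theta_1|\le Ce^{-\Delta T}/s$ with probability tending to one.

*Step 4. Part (iv).* Here $A=\emptyset$. Step 3 also applies with $\operatorname{Si}(x_l-t_l)$, $l\in\mathcal L$, as the first factor, and then estimates $\theta_l$ within $Ce^{-\Delta T}$. We thus have a pilot $\hat t$ with $|\hat t_1-\theta_1|\le CT^{-1/2}e^{-\Delta T}$ and $|\hat t-\theta|\le T^{-2}$.

Put $L=\Delta-T^{-2}$. Following the form of a complex-source beam (Deschamps, 1971), define
$$
H(a,y)=(eLT)^{1/2}e^{-LT}\sum_\pm\frac{a\sin(TR_\pm)}{R_\pm},\qquad R_\pm^2=a^2+(y\pm iL)^2.
$$
This function is entire, even in $y$ and real on $\mathbb R^2$.

We claim that $|H|\le1+o(1)$ on $\mathbb R^2$. Write $R=R_\pm=p+iq$. Then $p^2-q^2=a^2+y^2-L^2$ and $pq=\pm Ly$, so
$$
a^2L^2=(p^2+L^2)(L^2-q^2).
$$
Hence $|q|\le L$, $|a|\le|R|+L$ and, for $q\ne0$, $a^2/|R|^2\le(L^2-q^2)/q^2$. If $|q|\le L/2$, then $|a\sin(TR)/R|\le(1+LT)e^{LT/2}$. Otherwise, put $z=(1-q^2/L^2)^{1/2}\le\sqrt3/2$, so that $|q|\le L(1-z^2/2)$. Then
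$$
\Big|\frac{a\sin TR}{R}\Big|\le\frac{z\cosh(Tq)}{\sqrt{1-z^2}}\le\frac{1+o(1)}2\,e^{LT}\,\frac{ze^{-LTz^2/2}}{\sqrt{1-z^2}}\le\frac{1+o(1)}{2}\,\frac{e^{LT}}{(eLT)^{1/2}},
$$
which proves the claim.

An entire function of exponential type $T$ that is bounded by $B$ on $\mathbb R$ is bounded by $Be^{T|\operatorname{Im}\zeta|}$ on $\mathbb C$ (Boas, 1954, Theorem 6.2.4). Applying this to $\zeta\mapsto H(\operatorname{Re}w+\zeta\operatorname{Im}w/|\operatorname{Im}w|)$ gives $|H(w)|\le2e^{T|\operatorname{Im}w|}$ on $\mathbb C^2$. By (3), the family
$$
F_t(x)=H\Big(x_1-t_1,\ \Big\{\sum_{l\in\mathcal L}(x_l-t_l)^2-L^2\Big\}^{1/2}\Big)
$$
is admissible.

Take $t=\hat t$. For invalid instruments both arguments of $H$ are real, so their contribution to $\Psi(F_{\hat t})$ is at most $\bar\pi+o(1)$ in absolute value. For valid instruments the two values of $R_\pm^2$ are $-4L^2+O(T^{-4})$ and $O(T^{-4})$. Therefore
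$$
F_{\hat t}(\theta)=(\theta_1-\hat t_1)\,m_T\{1+o(1)\},\qquad m_T=\tfrac14(eT/\Delta)^{1/2}e^{\Delta T}.
$$
Since $m_T|\theta_1-\hat t_1|\le C$, the estimator $\hat t_1+\hat\Psi(F_{\hat t})/\{(1-\bar\pi)m_T\}$ has error at most $\{\bar\pi+o_p(1)\}/\{(1-\bar\pi)m_T\}$, as required. ∎

### A.2 Proof of Theorem 1: lower bounds

If two parameter points have $\theta_1=\pm h$ and the laws of the sample are at total variation distance less than $1-2\gamma$, then $R_K\ge h$. For part (i), keep $G$ fixed and take $h=cK^{-1/2}$. The Kullback–Leibler divergence is at most $2c^2$, and Pinsker's inequality gives the bound.

For the other parts we match characteristic functions on a large ball, as Cai and Jin (2010) and Kotekal and Gao (2025) do on an interval. Now let $T^2=\log K+C_0\log\log K$. Write $[x]$ for the unit mass at $x$, $\|\mu\|$ for the total variation norm, $\hat\mu(\xi)=\int e^{i\xi\cdot x}d\mu(x)$, and $\varphi$ for the standard normal density.

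**Lemma 2.** *Let $E\subseteq\mathbb R^d$ be an affine subspace. Let $U\subseteq E$ be closed and contain a unit ball of $E$ within a bounded distance of each point of $E$. Let $x_\pm\in E$, and let $\mu$ be a real measure on $U$ such that $\nu=[x_+]-[x_-]-\mu$ satisfies $\hat\nu(\xi)=0$ for $|\xi|<T$. Fix $u,v\in(0,1]$ and suppose $v\|\mu\|/2\le u-1/T$. Then there are nonnegative measures $Q_\pm$ on $U$, each of mass $u$, such that the squared Hellinger distance between $(v[x_+]+Q_+)*\varphi$ and $(v[x_-]+Q_-)*\varphi$ is at most $T^Ce^{-T^2}$.*

*Proof.* The noise orthogonal to $E$ factors out, so we identify $E$ with $\mathbb R^m$. Take a smooth cutoff $\chi$ supported in $\{|\xi|<T\}$, equal to one for $|\xi|\le T-1/T$, with derivatives of order $j$ bounded by $C_jT^j$. Let $r$ have transform $\{1-\chi(\xi)\}e^{-|\xi|^2/2}$. Then $\nu*\varphi=\nu*r$. Integration by parts gives $|r|\le T^Ce^{-T^2/2}k$, where $k(x)=(1+|x|)^{-m-1}$. Thus
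$$
|\nu*\varphi|\le T^Ce^{-T^2/2}g,\qquad g=|\nu|*k,\qquad \textstyle\int g\le C.
$$

Let $Q$ be the probability measure with density proportional to $g\mathbf 1_U$. The function $g$ changes by a bounded factor over bounded distances, so $Q*\varphi\ge cg$. Since $\hat\nu(0)=0$, the positive and negative parts $\mu^\pm$ both have mass $\|\mu\|/2$. Put $Q_\pm=v\mu^\mp+\eta Q$, where $\eta=u-v\|\mu\|/2\ge1/T$. The two densities differ by $v\,\nu*\varphi$ and are both at least $c\eta g$. Their squared Hellinger distance is therefore at most $\int(\nu*\varphi)^2/(c\eta g)\le T^Ce^{-T^2}$. ∎

The squared Hellinger distance is subadditive over the components of a mixture, and $T^Ce^{-T^2}=o(1/K)$ for large $C_0$. Hence two mixtures built from boundedly many such pairs and a common remainder give samples whose total variation distance tends to zero.

**Lemma 3.** *As $\sigma\to\infty$, there is a real measure $\mu$ on $\{b\in\mathbb R:|b|\ge1\}$ with $\hat\mu(s)=is$ for $|s|<\sigma$ and $\|\mu\|\le\{1/4+o(1)\}e^\sigma$.*

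*Proof.* Let $f$ be a real Schwartz function with spectrum in $[-\sigma,\sigma]$ and $|f(b)|\le1$ for $|b|\ge1$. It suffices to show that $|f'(0)|\le\{1/4+o(1)\}e^\sigma$. The Hahn–Banach and Riesz theorems then give a measure of this norm with $\int f\,d\mu=f'(0)$ for all such $f$, which implies the assertion.

On the unit disc, put
$$
b(\zeta)=\frac{2\zeta}{1+\zeta^2},\qquad w(\zeta)=\frac{1-\zeta^2}{1+\zeta^2},\qquad I=e^{-\sigma w},\qquad g=f(b)\,I.
$$
We have
$$
|\operatorname{Im}b|=\frac{2|\operatorname{Im}\zeta|(1-|\zeta|^2)}{|1+\zeta^2|^2}\le\frac{1-|\zeta|^4}{|1+\zeta^2|^2}=\operatorname{Re}w,
$$
so $g$ is bounded and analytic. On the unit circle, apart from $\pm i$, $b$ is real with $|b|\ge1$ and $|I|=1$. Hence $|g|\le1$ in the disc.

Let $P=I/\zeta$, and let $\langle\cdot\rangle$ denote the mean over the unit circle. Then $\langle f(b)P\rangle=g'(0)=2e^{-\sigma}f'(0)$. On $|\zeta|=1/2$ we have $\operatorname{Re}w\ge3/5$. Moving the contour there shows that, for $j\ge1$, both $\langle f(b)P^{2j+1}\rangle$ and $\langle P^{2j}\rangle$ are at most $2(2e^{-3\sigma/5})^{2j}$ in modulus. Expanding in geometric series gives, uniformly in $0<q<1$,
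$$
\Big\langle \frac{f(b)P}{1-qP^2}\Big\rangle=2e^{-\sigma}f'(0)+o(1),\qquad
\Big\langle\frac{1-q^2}{|1-qP^2|^2}\Big\rangle=1+o(1).
$$
On the circle, $\operatorname{Re}\{P/(1-qP^2)\}=(1-q)\operatorname{Re}P/|1-qP^2|^2$. Taking real parts in the first identity and using the second yields $2e^{-\sigma}|f'(0)|\le1/(1+q)+o(1)$. Let $q\uparrow1$. ∎

Let $n\in\mathbb R^d$ be bounded with $T|n|\to\infty$. Apply Lemma 3 with $\sigma=(1+T^{-2})T|n|$ and rescale. This gives a measure $\mu_n$ on $\{bn:|b|\ge1+T^{-2}\}$ with
$$
\hat\mu_n(\xi)=i\,\xi\cdot n\quad(|\xi|<T),\qquad\|\mu_n\|\le\{1/4+o(1)\}e^{T|n|}. \tag{4}
$$
Let $\ell_{h,n}$ be the image of Lebesgue measure on $[-h,h]$ under $b\mapsto bn$. It has mass $2h$ and transform $2\sin(h\,\xi\cdot n)/(\xi\cdot n)$.

Let $\mathbf e_1$ be the first unit vector, and let $\delta^A\in\mathbb R^d$ have entries $\delta_l$ for $l\in A$ and zero elsewhere. In Steps 1 and 2 we take $\theta^\pm=\pm h\mathbf e_1$ and construct the laws of $\theta^\pm+\alpha$. The instruments of pattern $A$ that are valid for $Y_1$ are placed at $x_\pm=\theta^\pm+\delta^A$.

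*Step 1. Part (iii).* Fix $\eta\in(0,1)$ and let $h=(1-\eta)\arcsin(\omega)/T$. We use a classical interpolation formula for functions of exponential type (cf. Boas, 1954, Chapter 11). With $y_j=(j+\frac12)\pi/T$, expansion in the orthogonal basis $\{\sin(y_js)\}_{j\ge0}$ of $L^2[0,T]$ gives
$$
\sin(hs)=\sum_{j\ge0}c_j\sin(y_js)\quad(|s|\le T),\qquad c_j=\frac{2(-1)^jh\cos(hT)}{T(y_j^2-h^2)}.
$$
Setting $s=T$ shows that $\sum_j|c_j|=\sin(hT)$.

For each $A$ with $v_A>0$, take
$$
\mu=\sum_jc_j\big([\delta^A+y_j\mathbf e_1]-[\delta^A-y_j\mathbf e_1]\big),\qquad U=\{\delta^A+a\mathbf e_1:|a|\ge y_0\}.
$$
Since $v_A\sin(hT)<v_A\omega\le u_A$ with a fixed margin, Lemma 2 applies with $(u,v)=(u_A,v_A)$. Points of $U$ have pattern $A$, and they have $\alpha_1\ne0$ because $h<y_0$. When $v_A=0$, place the mass $u_A$ at $\delta^A+\mathbf e_1$. Both pleiotropy distributions lie in $\mathcal G$, so $R_K\ge h$ for large $K$. Let $\eta\downarrow0$.

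*Step 2. Part (ii).* Let $\lambda=\delta_1$ if $\delta_1>0$ and $\lambda=T^{-1/2}$ otherwise, and put $h=c_1\lambda e^{-\Delta T}$. For each $A$ with $v_A>0$, choose $B\supseteq A$ attaining the inner minimum in the definition of $\Delta$. The vectors $n_\pm=\lambda\mathbf e_1\pm\delta^{B\setminus A}$ satisfy $T|n_\pm|\to\infty$ and $T|n_\pm|\le\Delta T+O(1)$. Put
$$
\mu=[\delta^A]*\ell_{h,\mathbf e_1}*\frac{\mu_{n_+}+\mu_{n_-}}{2\lambda}.
$$
By (4), $\hat\mu(\xi)=2i\sin(h\xi_1)e^{i\xi\cdot\delta^A}$ for $|\xi|<T$, which is the transform of $[x_+]-[x_-]$. Also $\|\mu\|\le Cc_1$. For large $K$, $\mu$ is supported on
$$
U=\{\delta^A+a\mathbf e_1+b\,\delta^{B\setminus A}:\ |a|\ge\delta_1+2h,\ |b|\ge1\},
$$
a subset of a plane, or of a line if $B=A$. Under both hypotheses, points of $U$ are invalid for $Y_1$, have pattern $B$ and satisfy the separation constraints.

For small $c_1$, Lemma 2 applies with $v=v_A$ and $u=2^{-d}u_B$. There are fewer than $2^d$ sets $A$, so no mass $u_B$ is exhausted. Place what remains of each $u_B$ at $\delta^B+(\delta_1+1)\mathbf e_1$. Hence $R_K\ge h$.

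*Step 3. Part (iv).* Let $\lambda=(\Delta/T)^{1/2}$ and $n=\lambda\mathbf e_1+\delta^{\mathcal L}$, so that $T|n|=\Delta T+\frac12+o(1)$. Take
$$
h=(1-\eta)\frac{4\bar\pi}{1-\bar\pi}e^{-\Delta T-1/2},\qquad\theta^\pm=x_\pm=\pm hn,\qquad\mu=\ell_{h,n}*\mu_n.
$$
Then $\hat\mu(\xi)=2i\sin(h\,\xi\cdot n)$ for $|\xi|<T$, and $\mu$ is supported on $U=\{bn:|b|\ge1+h\}$. By (4), $(1-\bar\pi)\|\mu\|/2\le\{1-\eta+o(1)\}\bar\pi$. Lemma 2 therefore applies on the line $\mathbb Rn$ with $(u,v)=(\bar\pi,1-\bar\pi)$.

Under both hypotheses, every invalid instrument has $\alpha=b'n$ with $|b'|\ge1$, so both pleiotropy distributions lie in $\mathcal G$. The primary effects are $\pm h\lambda$. Thus $R_K\ge h\lambda$, and letting $\eta\downarrow0$ gives the stated constant. ∎

### A.3 Regularity conditions and proof of Theorem 2

The summary statistics are scaled so that their variances are of order one, and $\theta$ is fixed.

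**(D1)** *Normal errors and bounded strength.* The $\hat{\mathbf b}_k\sim\mathcal N_3(\mathbf b_k,\Omega_k)$ are independent, $|\mathbf b_k|\le C$, and the eigenvalues of $\Omega_k$ lie in $[c,C]$.

**(D2)** *Three groups.* Each of the groups $\{a_{1,k}=a_{2,k}=0\}$, $\{a_{1,k}=0,\ |a_{2,k}|\ge c\}$ and $\{|a_{1,k}|\ge c,\ a_{2,k}=0\}$ contains at least $cK$ instruments with $|\beta_{X,k}|\ge c$.

*Step 1. Curvature.* Put $x=\theta-t$. The formula for Gaussian fourth moments gives
$$
\mathbb E\,q_k(t)=(a_{1,k}+x_1\beta_{X,k})^2(a_{2,k}+x_2\beta_{X,k})^2\ge0.
$$
Let $Q=\mathbb E\hat Q$, and let $Q_0\le Q$ be the part contributed by instruments with $a_{1,k}a_{2,k}=0$. Then $Q_0(\theta)=0$. Among the instruments in (D2), one from the first group and one from the second together contribute at least
$$
\frac cK\,x_1^2\{x_2^2+(a_{2,k}+x_2\beta_{X,k})^2\}\ge\frac cK\,\frac{x_1^2\,a_{2,k}^2}{1+\beta_{X,k}^2}.
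$$
Summing over $cK$ disjoint pairs gives $Q_0(t)\ge cx_1^2$. The first and third groups give the same bound for $x_2$. Hence
$$
Q(t)\ge Q_0(t)\ge c|t-\theta|^2. \tag{5}
$$

*Step 2. Parts (i) and (iii).* The difference $\hat Q-Q$ is a polynomial in $t$ of degree at most four, with coefficients $O_p(K^{-1/2})$. The coefficients of $Q-Q_0$ are $O(M/K)$. Since $\hat Q(\hat\theta)\le\hat Q(\theta)$,
$$
c|\hat\theta-\theta|^2\le(\hat Q-Q_0)(\theta)-(\hat Q-Q_0)(\hat\theta)\le O_p(K^{-1/2}+M/K)\,|\hat\theta-\theta|,
$$
which proves (i). Part (iii) follows from (5), the uniform bound $\hat Q-Q=O_p(K^{-1/2})$, and $\hat Q(\hat\theta)\le\hat Q(\theta)=O_p(K^{-1/2}+M/K)$.

*Step 3. Central limit theorem.* Suppose $M=o(\sqrt K)$. The Hessian of $Q_0$ at $\theta$ is diagonal, because each mixed derivative equals $4\beta_{X,k}^2a_{1,k}a_{2,k}=0$. Its diagonal entries are bounded below by (5). Expanding $\nabla\hat Q(\hat\theta)=0$ and using (i) gives
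$$
\sqrt K(\hat\theta_1-\theta_1)=-\frac{K^{-1/2}\sum_k\partial_1q_k(\theta)}{\partial_1^2Q_0(\theta)}+o_p(1).
$$
The summands are independent with bounded fourth moments, and all but $M$ of them have mean zero. Each is a polynomial in $\hat{\mathbf b}_k$ with the same nonzero leading form $-2\hat\beta_{X,k}r_1r_2^2$, so by (D1) its variance is bounded below. Lyapunov's theorem applies.

Finally, by the law of large numbers and (i), $K^{-1}\sum_k\{\partial_1q_k(\hat\theta)\}^2$ differs from the average variance by $o_p(1)$. Likewise, $K^{-1}\sum_k\partial_1^2q_k(\hat\theta)=\partial_1^2Q_0(\theta)+o_p(1)$. Slutsky's theorem gives (ii). ∎
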